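# Invertibility of Hankel Rank Reduction for Seismic Noise Attenuation

Claude

*Autonomous unpublished manuscript*

***Abstract*— The standard low-rank (LR) denoiser truncates the singular value decomposition (SVD) of a Hankel matrix to rank $R$ and averages the skew diagonals. We ask whether this discards any information, or whether the removed noise can be recomputed from the denoised data and $R$ alone. Along one spatial axis, it can be recomputed for almost all real or complex data and every matrix shape, the only exception being $R=1$ with a square matrix. For complex data on $m$ axes and the usual near-square block Hankel matrix, the same holds once $R\ge 2^m$, or once $R\ge 2^{m-1}$ if some axis has an even number of traces. These thresholds are sharp for large windows. The inverse is a convex program. We also bound its conditioning for $R\ge2$ fixed undamped events on a long line of $L$ traces, with a near-square matrix and wavenumbers that stay away from a common Fourier grid. Above a signal-to-noise ratio that does not depend on $L$, errors in the denoised Hankel matrix are amplified by $O(L^3)$ for odd $L$ and $O(L^2)$ for even $L$. Neither exponent can be lowered.**

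***Index Terms*— Convex optimization, Hankel matrix, invertibility, low rank (LR), singular spectrum analysis.**

## I. Introduction

Rank reduction is a standard tool for suppressing random noise in seismic data [1], [2]. At each temporal frequency, the traces are arranged into a Hankel matrix, the SVD of this matrix is truncated, and the skew diagonals are averaged. The procedure is known as singular spectrum analysis (SSA) [3], and its repetition as Cadzow filtering [4].

One line of research studies how close the output is to the clean signal, or to an LR Hankel matrix. Examples include perturbation expansions [5], error bounds for a single step [6], and the convergence of Cadzow filtering in rank one [7]; see [8] for a review. A second line of research reconstructs a Hankel or Toeplitz matrix from its action on given vectors, or from prescribed eigenpairs [9], [10]. This is the closest earlier work to ours, but it takes the vectors as known. A denoiser reports no singular vectors, only averages of their products.

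Wang *et al.* [1] make two observations that connect these subjects. The averaged matrix is generally no longer LR, and a rank-$R$ matrix has more degrees of freedom (DOFs) than a Hankel matrix of the same size. They conclude that the Hankel structure should be enforced more strongly. The same observations also suggest that the output has enough room to hold the entire input. We therefore ask: *do the denoised data determine the removed noise?* To our knowledge, this question has not been considered before.

Our first contribution is a description of all inputs that share an output with a given matrix whose truncated SVD is unique. They form a convex set, found by solving a convex program. Along one axis, its dimension is the number of zeros common to the retained singular vectors, read as polynomials.

Our second contribution is the rank at which this set becomes a single point for almost all data. We find it for every matrix shape along one axis, and for large near-square block Hankel matrices with complex entries along several axes. For the $25\times25$ spatial window of [1], it equals 4, which is the rank used there for LR denoising of the field data.

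Our third contribution is a stability bound with sharp exponents for off-grid linear events along one axis, at a sufficiently high signal-to-noise ratio (SNR).

Several ideas are borrowed. The uniqueness argument follows the variational pattern of the Hohenberg–Kohn theorem [11]. The convex function we use is familiar in LR optimization [12]. The number $2^m$ also appears when a generic polynomial is written as a sum of squares [13], and the stability proof uses the shift invariance behind ESPRIT [14].

Section II fixes the notation, Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $L=M+N-1$. For $d\in\mathbb F^L$, the $M\times N$ Hankel matrix $\mathcal H(d)$ has entries $d_{i+j}$, with indices starting at zero. We write $\mathbb H$ for the space of these matrices and $\mathcal P_{\mathbb H}$ for the orthogonal projection onto it, which averages the skew diagonals.

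For data on $m$ axes, $i$ and $j$ are multi-indices, and $\mathcal H(d)$ is block Hankel. Axis $k$ has $L_k=M_k+N_k-1$ traces, and $L,M,N$ are the products of the $L_k,M_k,N_k$. The shape is *near-square* if $M_k=\lfloor L_k/2\rfloor+1$ for every $k$, as in [1]. Then $M_k=N_k$ for odd $L_k$, and $M_k=N_k+1$ for even $L_k$.

### A. Low-Rank Denoising

Throughout, $1\le R<\min(M,N)$ is fixed and known. For $D\in\mathbb H$, let $D_R=U\Sigma V^{\mathrm H}$ be a rank-$R$ truncated SVD. The output of the LR method is

$$T(D)=\mathcal P_{\mathbb H}(D_R).$$

We say that $D$ has a *gap* if $\sigma_R(D)>\sigma_{R+1}(D)$. Without a gap, every choice of $D_R$ gives an admissible output. We call $D$ *recoverable* if it has a gap and no other matrix in $\mathbb H$ has $T(D)$ as an output.

For $G\in\mathbb H$, define

$$Q_D(G)=\|U^{\mathrm H}G\|_F^2+\|GV\|_F^2,\qquad \mu(D)=\min_{G\in\mathbb H,\ \|G\|_F=1}Q_D(G).$$

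Let $\mathcal N(D)=\{G\in\mathbb H:Q_D(G)=0\}$ and $\nu(D)=\dim_{\mathbb F}\mathcal N(D)$.

### B. Singular Polynomials

We identify $\mathbb F^n$ with the space $P_n$ of polynomials of degree less than $n$, and write $\langle a,b\rangle=b^{\mathrm H}a$. A nonzero member of $P_n$ of degree $n-1-e$ is given $e$ zeros at infinity. On several axes, $P_M$ consists of the polynomials of degree less than $M_k$ in each $z_k$, and similarly for $P_N$ and $P_L$.

For data $g$ and $f\in P_L$, put $g[f]=\sum_\ell g_\ell f_\ell$. Then $a^{\mathrm T}\mathcal H(g)b=g[ab]$. The *singular polynomials* of $D$ are $x_i=\bar u_i\in P_M$ and $y_i=v_i\in P_N$, where $u_i$ and $v_i$ are the columns of $U$ and $V$. A matrix $\mathcal H(g)$ lies in $\mathcal N(D)$ exactly when $g$ annihilates

$$\mathcal I(D)=\sum_{i=1}^R\,(x_iP_N+y_iP_M).$$

Hence

$$\nu(D)=L-\dim\mathcal I(D). \tag{1}$$

## III. Inverting the Low-Rank Method

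### A. Importance of the Degrees of Freedom

Along one axis, the input has $M+N-1$ DOFs, while a rank-$R$ matrix has $R(M+N-R)$. Counting alone therefore does not force truncation to lose anything. There are two caveats. A square Hankel matrix is symmetric, so each singular pair carries only about $N$ DOFs. On $m$ axes, the input has about $2^mN$ DOFs. We show below that these caveats account for the rank thresholds.

### B. Inputs With the Same Output

Let $\varphi(X)=\frac12\sum_{i\le R}\sigma_i(X)^2$. Given denoised data $\widehat S\in\mathbb H$, consider the convex program

$$\min_{X\in\mathbb H}\ \varphi(X)-\operatorname{Re}\langle\widehat S,X\rangle. \tag{2}$$

*Theorem 1 (Inputs With the Same Output):* Let $D\in\mathbb H$ have a gap.

1) A matrix $D'\in\mathbb H$ has $T(D)$ as an output if and only if
$$D'-D\in\mathcal N(D)\quad\text{and}\quad\|D'-D_R\|_2\le\sigma_R(D).$$
These matrices form a convex set of dimension $\nu(D)$. Thus $D$ is recoverable if and only if $\nu(D)=0$, or equivalently $\mu(D)>0$.

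2) Problem (2) has a solution, and every solution $\widehat D$ satisfies
$$\mu(D)\,\|\widehat D-D\|_F\le4\,\|\widehat S-T(D)\|_F.$$

3) The output $T(D)$ has rank at most $R$ if and only if $D_R$ is already Hankel.

The proof is in Appendix A. By part 1), two inputs with gaps and the same output have the same truncated SVD, so the averaging step loses nothing. Part 3) makes the first observation of [1] exact: averaging raises the rank above $R$ whenever it changes the matrix at all.

### C. The Rank Threshold

"Almost every" refers to Lebesgue measure. Such statements hold with probability one for any clean signal, provided that the noise has a density.

*Theorem 2 (One Axis):* Let $m=1$, let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $M,N$ be arbitrary.

1) If $D$ has a gap, then $\nu(D)$ is the number of zeros common to $x_1,\dots,x_R,y_1,\dots,y_R$, counted with multiplicity in $\mathbb C\cup\{\infty\}$.

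2) If $M\ne N$ or $R\ge2$, then almost every $D$ is recoverable. If $M=N$ and $R=1$, then $\nu(D)=N-1$ for every $D$ with a gap.

*Theorem 3 (Several Axes):* Let $\mathbb F=\mathbb C$, let the shape be near-square, and let every $L_k\ge3$. Put $\kappa=2^m$ if all $L_k$ are odd, and $\kappa=2^{m-1}$ otherwise.

1) If $R\ge\kappa$, then almost every $D$ is recoverable.

2) If $R<\kappa$, then almost every $D$ has a gap and satisfies
$$\frac R\kappa\prod_k(L_k-2)\le L-\nu(D)\le\frac R\kappa\prod_k(L_k+2). \tag{3}$$

The proofs are in Appendices B and C. In a large window, each retained singular value preserves about $1/\kappa$ of the DOFs of the data, until all are preserved. In particular, the threshold $\kappa$ is sharp when all $L_k$ are large.

*Corollary 1 (Cadzow Filtering):* In each case above where almost every $D$ is recoverable, almost every $D$ is the only input with output $T^n(D)$ after $n$ iterations, for every finite $n$.

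For comparison, exact Hankel LR approximation along one axis does lose information, because its outputs lie in a set of dimension $2R<L$ [8]. The relaxation in [1] minimizes $\|D-H\|_F^2+\lambda\|H-Z\|_F^2$ over $H\in\mathbb H$ and $\operatorname{rank}Z\le R$. At a coordinatewise minimum, $Z=H_R$ and $(1+\lambda)H=D+\lambda\mathcal P_{\mathbb H}(Z)$. If $H$ has a gap, the input is therefore simply $D=H+\lambda(H-T(H))$.

### D. Stability

Denoised data are stored with finite precision, so the size of $\mu(D)$ matters. Consider $R$ linear events along one axis:

$$d=s+n,\qquad s_\ell=\sum_{r=1}^R\rho_r\alpha_r^\ell,$$

where the $\alpha_r$ are distinct, $|\alpha_r|=1$, and $\rho_r\ne0$. Define

$$\delta=\max_{r,r'}|\alpha_r^N-\alpha_{r'}^N|.$$

This number vanishes exactly when all wavenumbers lie on one shifted $N$-point Fourier grid.

*Theorem 4 (Stability):* Let $\mathbb F=\mathbb C$, $m=1$ and $R\ge2$, and let the shape be near-square. Put $\gamma=3$ for odd $L$ and $\gamma=2$ for even $L$. There are positive constants $c,C,L_0$, depending only on the $\alpha_r$ and $\rho_r$, such that the following holds for $L\ge L_0$.

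1) If $\|n\|_2\le c\,\delta\|s\|_2$, then $D=\mathcal H(s+n)$ has a gap and
$$\mu(D)\ge c\,\delta^2L^{-\gamma}.$$

2) For $S=\mathcal H(s)$, there is a nonzero $G\in\mathbb H$ such that, for all sufficiently small real $t$,
$$\|T(S+tG)-T(S)\|_F\le CL^{-\gamma}\|tG\|_F.$$

The proof is in Appendix D. The noise in part 1) is arbitrary apart from its norm. By Theorem 1, program (2) amplifies errors by at most $4L^\gamma/(c\delta^2)$. For $\delta$ bounded away from zero, inversion thus costs $\gamma\log_2L+O(1)$ bits of precision. Part 2) shows that no inverse can achieve a smaller exponent.

## IV. Examples

The following examples are exact consequences of the theorems.

### A. Three and Four Traces

Let $R=1$. For $M=N=2$, every input $(1+t,1-t,1+t)$ with $|t|<1$ is denoised to $(1,1,1)$, so one DOF is lost.

For $M=3$ and $N=2$, the input $(1,5,5,1)$ is denoised to $(3,4,4,3)$. Its singular polynomials are multiples of $3+5z+3z^2$ and $1+z$, which have no common zero. No other input gives this output.

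### B. Events on and off the Fourier Grid

Take the clean signal of Section III-D with $R\ge2$ and $M=N$. Its singular polynomials span the same space as

$$\frac{1-\bar\alpha_r^Nz^N}{1-\bar\alpha_rz},\qquad r=1,\dots,R.$$

If $\delta=0$, these have $N-R$ common zeros, and $N-R$ DOFs are lost. If $\delta>0$, they have none. Off-grid leakage is thus exactly what makes this signal recoverable.

### C. A Seismic Processing Window

For a $25\times25$ spatial window, $L=625$, $M=N=169$, and $\kappa=4$. Appendix C gives $\dim\mathcal I(D)\le169R$. Ranks 1, 2 and 3 therefore lose at least 456, 287 and 118 complex DOFs per frequency. Rank 4 loses none for almost all data. For a $24\times24$ window, rank 2 already loses none.

## V. Conclusion

At or above an explicit rank threshold, and for almost all data, the LR method attenuates noise without erasing it. In that regime its output is a sufficient statistic: anything computable from the raw data is computable from the denoised data.

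The results concern a single window with a fixed rank. They do not cover overlapping windows, damped rank reduction, or the algorithm of [1] stopped before convergence. Stability is quantified only for the model of Theorem 4, and a polynomial bound for arbitrary signals in Gaussian noise remains open.

## Appendix A
## Proof of Theorem 1

We have $\varphi(X)=\frac12\max_Z\|XZ\|_F^2$ over matrices $Z$ with $R$ orthonormal columns. Hence $\varphi$ is convex. For $D,G\in\mathbb H$ and any choice of $D_R$,

$$\varphi(D+G)\ge\tfrac12\|(D+G)V\|_F^2=\varphi(D)+\operatorname{Re}\langle D_R,G\rangle+\tfrac12\|GV\|_F^2.$$

The same bound holds with $\|U^{\mathrm H}G\|_F$ in place of $\|GV\|_F$. Since $G$ is Hankel, $\langle D_R,G\rangle=\langle T(D),G\rangle$. Averaging the two bounds gives

$$\varphi(D+G)\ge\varphi(D)+\operatorname{Re}\langle T(D),G\rangle+\tfrac14Q_D(G). \tag{4}$$

This did not require a gap. Applying it at $D'=D+G$ in the direction $-G$ gives

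$$\varphi(D)\ge\varphi(D')-\operatorname{Re}\langle T(D'),G\rangle. \tag{5}$$

Adding (4) and (5), we obtain

$$\operatorname{Re}\langle T(D')-T(D),G\rangle\ge\tfrac14Q_D(G). \tag{6}$$

### A. Proof of Part 1)

If $T(D')=T(D)$, then (6) gives $G\in\mathcal N(D)$. Consequently $\langle T(D),G\rangle=\langle D_R,G\rangle=0$, and (5) gives $\varphi(D')\le\varphi(D)$.

For any $G\in\mathcal N(D)$, the matrix $D'-D_R$ is annihilated by $U^{\mathrm H}$ on the left and by $V$ on the right. The nonzero singular values of $D'$ are therefore those of $D_R$ together with those of $D'-D_R$. So $\varphi(D')\le\varphi(D)$ forces $\|D'-D_R\|_2\le\sigma_R(D)$. Conversely, this norm bound makes $D_R$ a truncated SVD of $D'$.

The two conditions define a convex subset of $D+\mathcal N(D)$. It contains a relative neighborhood of $D$, because $\|D-D_R\|_2<\sigma_R(D)$.

### B. Proof of Part 2)

A solution exists because $\varphi(X)\ge\|X\|_F^2/(2N)$. Put $G=\widehat D-D$. Optimality and (4) give

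$$\tfrac14\mu(D)\|G\|_F^2\le\operatorname{Re}\langle\widehat S-T(D),G\rangle.$$

The Cauchy–Schwarz inequality finishes the proof.

### C. Proof of Part 3)

Suppose that $T(D)$ has rank at most $R$. Write $T(D)=T(D)ZZ^{\mathrm H}$, where $Z$ has $R$ orthonormal columns. Since $D$ is Hankel,

$$\|D_R\|_F^2=\langle D,D_R\rangle=\langle D,T(D)\rangle\le\|DZ\|_F\|T(D)\|_F\le\|D_R\|_F\|T(D)\|_F.$$

The projection $\mathcal P_{\mathbb H}$ thus preserves the norm of $D_R$, so it fixes $D_R$. The converse is immediate. ∎

## Appendix B
## Proof of Theorem 2

Here and in Appendix C, we use the following standard facts about semialgebraic sets [15].

- Such a set is a finite union of analytic manifolds.
- Projections do not raise its dimension.
- Its dimension is at most that of a projection plus the largest dimension of a fiber.
- A closed semialgebraic set of codimension at least two does not disconnect Euclidean space.

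### A. Proof of Part 1)

Suppose that nonzero $x\in P_M$ and $y\in P_N$ have exactly $e$ common zeros. Write $x=hp$ and $y=hq$, where $h\in P_{e+1}$, and $p\in P_{M-e}$ and $q\in P_{N-e}$ have no common zero. The solutions $(a,b)\in P_M\times P_N$ of $ya=xb$ are $(wp,wq)$ with $w\in P_{e+1}$. Counting dimensions gives

$$xP_N+yP_M=hP_{L-e},\quad\text{of codimension }e\text{ in }P_L. \tag{7}$$

Now let $h$ be the greatest common divisor of all the singular polynomials, with $e$ zeros. Clearly $\mathcal I(D)\subseteq hP_{L-e}$.

Choose a nonzero $x\in\operatorname{span}\{x_i\}$ that vanishes to the least possible order at each common zero of the $y_i$. Then choose a nonzero $y\in\operatorname{span}\{y_i\}$ that vanishes to the least possible order at each zero of $x$. Each choice only has to avoid finitely many proper subspaces. The greatest common divisor of $x$ and $y$ is then $h$. By (7), $\mathcal I(D)=hP_{L-e}$, and (1) gives $\nu(D)=e$.

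### B. Proof of Part 2)

Almost every $D$ has distinct nonzero singular values. Indeed, failure is a real polynomial condition, so one example suffices. Take $d_\ell=\sum_{r=1}^{\min(M,N)}\epsilon^r r^\ell$. Its Vandermonde factorization shows that the singular values have orders $\epsilon,\epsilon^2,\dots$ as $\epsilon\to0$.

We restrict attention to such $D$, and put $\eta=\dim_{\mathbb R}\mathbb F$. Polynomials that matter only up to scale are normalized to have first nonzero coefficient one.

*Case $M\ne N$.* By transposition, assume $M>N$. Suppose that $x_1$ and $y_1$ have exactly $e\ge1$ common zeros. After rescaling, they are $x=hp$ and $y=hq$ as above. With $\tau=d[xy]\ne0$, the singular vector equations read

$$d[ay]=\tau\frac{\langle a,x\rangle}{\|x\|^2},\qquad d[xb]=\tau\frac{\langle b,y\rangle}{\|y\|^2}\qquad(a\in P_M,\ b\in P_N). \tag{8}$$

The parameters are $\tau$ and the projective classes of $h,p,q$. They have real dimension

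$$\eta\,[1+e+(M-e-1)+(N-e-1)]=\eta(L-e).$$

By (7), equations (8) confine $d$ to an affine space of real dimension $\eta e$ for each choice of parameters.

Taking $a=wp$ and $b=wq$ in (8) yields the constraint

$$\langle wp,hp\rangle\|hq\|^2=\langle wq,hq\rangle\|hp\|^2\qquad(w\in P_{e+1}).$$

This is not an identity: it fails for $h=q=1$, $p=1+z$ and $w=z$. Here $p$ is admissible because $M-e\ge2$. The parameters therefore lie in a set of smaller dimension, and the corresponding data have real dimension less than $\eta L$. Hence $x_1$ and $y_1$ have no common zero for almost every $D$.

*Case $M=N$.* Since $D$ is symmetric, a simple singular value has $x_i$ proportional to $y_i$. For $R=1$, part 1) gives $\nu(D)=N-1$ whenever there is a gap.

For $R\ge2$, suppose that $y_1=hp$ and $y_2=hq$ have exactly $e\ge1$ common zeros. They are orthogonal, so $e\le N-2$. There are scalars $\tau_1,\tau_2$ with

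$$d[ay_i]=\tau_i\langle a,y_i\rangle\qquad(a\in P_N,\ i=1,2).$$

For each $(h,p)$, the relation $\langle hq,hp\rangle=0$ is one nontrivial linear condition on $q$. The projective triples satisfying it thus form a connected analytic manifold of real dimension $\eta(2N-e-3)$. Including $\tau_1$ and $\tau_2$ gives $\eta(L-e)$ parameters. As before, each choice confines $d$ to real dimension $\eta e$.

Taking $a=wq$ for $i=1$ and $a=wp$ for $i=2$ gives

$$\tau_1\langle wq,hp\rangle=\tau_2\langle wp,hq\rangle\qquad(w\in P_{e+1}).$$

The triples for which $\langle wq,hp\rangle=0$ for all $w$ form a proper analytic subset, as $h=q=1$ and $p=w=z$ show. Over every other triple, $\tau_2$ determines $\tau_1$. The dimension drops in both cases, so $y_1$ and $y_2$ have no common zero for almost every $D$.

Part 1) and Theorem 1 complete the proof. ∎

## Appendix C
## Proofs of Theorem 3 and Corollary 1

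### A. Reduction to One Example

We first show that the matrices without a gap form a set of real codimension at least two.

Those with $\sigma_R=0$ lie in a proper complex algebraic set, because Kronecker products of full-rank Hankel matrices have full rank. Suppose that the remaining ones have codimension at most one. They then contain a real analytic hypersurface on which all singular value multiplicities are constant.

Fix $D$ on this hypersurface, and let $U_*,V_*$ contain the singular vectors for $\sigma_R=\sigma_{R+1}>0$. Under a perturbation $tG$, this singular value splits to first order according to the eigenvalues of the Hermitian part of $U_*^{\mathrm H}GV_*$ [16]. For every tangent direction $G=\mathcal H(g)$, that Hermitian part must therefore be a multiple of the identity.

Take two of these singular pairs, with polynomials $x_1,x_2,y_1,y_2$. For a $2\times2$ matrix $B$, put $F_B=\sum B_{ij}x_iy_j$. If $B$ is traceless and Hermitian, then $\operatorname{Re}g[F_B]=0$ on the tangent hyperplane. The map $B\mapsto F_B$ thus has real rank at most one on this three-dimensional space.

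Its kernel contains two Hermitian matrices that are independent over $\mathbb R$, and hence over $\mathbb C$. Some nonzero complex combination of them is singular, so it has the form $ab^{\mathrm T}$. This gives

$$(a_1x_1+a_2x_2)(b_1y_1+b_2y_2)=0,$$

which is impossible because both factors are nonzero polynomials.

The set of matrices with a gap is therefore open, connected and of full measure. On it, the linear map $G\mapsto(UU^{\mathrm H}G,\,GVV^{\mathrm H})$ depends real-analytically on $D$. Its rank, which is $\dim\mathcal I(D)$, attains its maximum almost everywhere. To bound that maximum from below, one example with a gap suffices.

### B. Proof of Theorem 3

For axis $k$, define

$$O_k^-=\{0,\dots,N_k-1\},\qquad O_k^+=\{M_k-1,\dots,L_k-1\}.$$

Each set has $N_k\ge L_k/2$ elements. Together they cover the axis, and they share at most one point.

Let $E_k^-$ and $E_k^+$ be the $M_k\times N_k$ Hankel matrices with a single 1 in the upper left and lower right corner, respectively. The singular polynomials $x,y$ of $E_k^\pm$ are monomials. Both $xP_{N_k}$ and $yP_{M_k}$ contain $z_k^\ell$ for every $\ell\in O_k^\pm$.

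Let $R\le\kappa$. If all $L_k$ are odd, let $D$ be the sum of $R$ distinct products $E_1^\pm\otimes\cdots\otimes E_m^\pm$. It has $R$ singular values equal to one, and the others vanish. The space $\mathcal I(D)$ contains all monomials with exponents in the corresponding $R$ boxes $\prod_kO_k^\pm$. There are at least $R\prod_k(N_k-1)$ of these, and they span $P_L$ when $R=2^m$.

Otherwise, assume that $L_1$ is even. Theorem 2 provides an $M_1\times N_1$ Hankel matrix $D_1$ with $\sigma_1>\sigma_2$, whose leading singular polynomials satisfy $xP_{N_1}+yP_{M_1}=P_{L_1}$. Let $D'$ be a sum of $R$ distinct corner products on the other axes, and put $D=D_1\otimes D'$. Then

$$\sigma_R(D)=\sigma_1(D_1)>\sigma_2(D_1)=\sigma_{R+1}(D).$$

The space $\mathcal I(D)$ contains $P_{L_1}$ times every monomial from the $R$ chosen boxes. Its dimension is at least $RL_1\prod_{k\ge2}(N_k-1)$, and it equals $P_L$ when $R=2^{m-1}$.

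These examples prove the lower bound in (3), and part 1) for $R=\kappa$. For $R>\kappa$, almost every $D$ has gaps at both ranks, and $\mathcal I(D)$ only grows with the rank.

For the upper bound, $\dim\mathcal I(D)\le R(M+N)$ always holds. If all $L_k$ are odd, then $D$ is symmetric, so the $x_i$ and the $y_i$ span the same space and $\dim\mathcal I(D)\le RN$. Using $N_k\le M_k\le(L_k+2)/2$ gives (3). ∎

### C. Proof of Corollary 1

The recoverable matrices form an open set $\Omega$ of full measure. On $\Omega$, the map $T$ is analytic, and its derivative is nonsingular by (6). Preimages in $\Omega$ of null sets are therefore null. Consequently, almost every $D$ has $T^n(D)\in\Omega$ for all $n\ge0$. Theorem 1 then undoes the iterations one at a time. ∎

## Appendix D
## Proof of Theorem 4

Implied constants depend only on the $\alpha_r$ and $\rho_r$. Unmarked matrix norms and matrix $O(\cdot)$ terms refer to the spectral norm. Put $\varepsilon=\|n\|_2/\sqrt L$. Since $\|s\|_2\asymp\sqrt L$, choosing $c$ small makes $\varepsilon$ at most any prescribed multiple of $\delta\le2$.

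### A. The Singular Subspaces

Define $K_{jr}=\bar\alpha_r^j/\sqrt N$ for $0\le j<N$, and $K'_{ir}=\alpha_r^i/\sqrt M$ for $0\le i<M$. Put $\Lambda=\operatorname{diag}(\bar\alpha_r)$. Then

$$S=\sqrt{MN}\,K'\operatorname{diag}(\rho_r)K^{\mathrm H},$$

and $K$ and $K'$ have Gram matrices $I+O(1/L)$.

The matrix $W=\mathcal H(n)$ has norm at most $\varepsilon L$, and its rows and columns have norm at most $\varepsilon\sqrt L$. By Weyl's inequality, $\sigma_i(D)\asymp L$ for $i\le R$, while $X=D-D_R$ satisfies $\|X\|\le\varepsilon L$. In particular, $D$ has a gap.

From $V=D^{\mathrm H}U\Sigma^{-1}$ we get $V=KC_0+W^{\mathrm H}U\Sigma^{-1}$ for an $R\times R$ matrix $C_0$. The last term has rows of norm $O(\varepsilon/\sqrt L)$, and hence norm $O(\varepsilon)$. Thus $\|C_0^{\pm1}\|\le2$, and

$$Y:=VC_0^{-1}=K+\Delta,\qquad\text{where each row of }\Delta\text{ is }O(\varepsilon/\sqrt L). \tag{9}$$

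The rows of $V$ are therefore $O(1/\sqrt L)$.

Next, $X=(S+W)(I-VV^{\mathrm H})$, and (9) gives $K^{\mathrm H}(I-VV^{\mathrm H})=O(\varepsilon)$. So the rows of $X$ are $O(\varepsilon\sqrt L)$. The same argument for $D^{\mathrm H}$ shows that the rows of $U$ are $O(1/\sqrt L)$ and the columns of $X$ are $O(\varepsilon\sqrt L)$.

### B. Approximate Shift Invariance

Let $\uparrow$ denote deletion of the last row, and $\downarrow$ deletion of the first row. The matrices $U^\uparrow,U^\downarrow,V^\uparrow,V^\downarrow$ have Gram matrices $I+O(1/L)$. Write the least squares decompositions

$$V^\downarrow=V^\uparrow A_0+E,\qquad U^\uparrow=U^\downarrow B+F.$$

Here $A_0,B=O(1)$, $E=\Pi V^\downarrow$ and $F=\Pi'U^\uparrow$, where $\Pi$ and $\Pi'$ project onto the orthogonal complements of the ranges of $V^\uparrow$ and $U^\downarrow$.

Let $X_1$ be $X$ without its first row and last column, and $X_2$ be $X$ without its last row and first column. Because $D$ is Hankel,

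$$U^\uparrow\Sigma(V^\downarrow)^{\mathrm H}-U^\downarrow\Sigma(V^\uparrow)^{\mathrm H}=X_1-X_2. \tag{10}$$

Since $U^{\mathrm H}X=0$ and $XV=0$, each of

$$(U^\downarrow)^{\mathrm H}X_1,\qquad(U^\uparrow)^{\mathrm H}X_2,\qquad X_1V^\uparrow,\qquad X_2V^\downarrow$$

reduces to a single boundary term. That term is $O(L^{-1/2}\cdot\varepsilon\sqrt L)=O(\varepsilon)$.

Multiplying (10) by $(U^\uparrow)^{\mathrm H}$ on the left and by $\Pi$ on the right gives

$$(U^\uparrow)^{\mathrm H}U^\uparrow\Sigma E^{\mathrm H}=F^{\mathrm H}X_1\Pi+O(\varepsilon).$$

Multiplying it instead by $\Pi'$ on the left and by $V^\downarrow$ on the right gives

$$F\Sigma(V^\downarrow)^{\mathrm H}V^\downarrow=\Pi'X_1E+O(\varepsilon).$$

Hence $\|E\|=O(\varepsilon/L+\varepsilon\|F\|)$ and $\|F\|=O(\varepsilon/L+\varepsilon\|E\|)$. For small $\varepsilon$, it follows that $E=O(\varepsilon/L)$. With $A=C_0A_0C_0^{-1}$, we obtain

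$$Y^\downarrow=Y^\uparrow A+E',\qquad E'=O(\varepsilon/L). \tag{11}$$

Comparing (11) with $K^\downarrow=K^\uparrow\Lambda$ and using (9) gives $A=\Lambda+O(\varepsilon)$. Denoting the rows of $Y$ by $Y_j$, we conclude that

$$\sqrt N\begin{bmatrix}Y_0\\Y_{N-1}A\end{bmatrix}=\begin{bmatrix}1&\cdots&1\\\bar\alpha_1^N&\cdots&\bar\alpha_R^N\end{bmatrix}+O(\varepsilon). \tag{12}$$

The matrix on the right has a $2\times2$ submatrix of norm at most 2 whose determinant has modulus $\delta$. The second singular value of the left side is therefore at least $\delta/2-O(\varepsilon)\ge\delta/4$.

### C. Proof of Part 1)

Let $G=\mathcal H(g)$ and $q=\|GV\|_F$, and let $w_k$ be row $k$ of $GY$. For $0\le k\le M-2$, (11) gives

$$w_k-w_{k+1}A=g_kY_0-g_{k+N}Y_{N-1}A+\sum_{j=1}^{N-1}g_{k+j}E'_{j-1}. \tag{13}$$

For even $L$, the pairs $(g_k,g_{k+N})$ list every entry of $g$ exactly once. For odd $L$, they omit only $g_{N-1}$. Accordingly, write $G=\mathcal H(g')+bJ$, where $J$ is the reversal matrix and $g'$ retains the listed entries. Here $b=g_{N-1}$ for odd $L$, and the term $bJ$ is absent for even $L$.

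The last sums in (13) are the rows of a submatrix of $G$ multiplied by $E'$. Summing squares over $k$ and using (12) gives

$$\frac{\delta}{4\sqrt N}\|g'\|_2=O\!\left(q+\frac\varepsilon L\|G\|\right). \tag{14}$$

We have $\|\mathcal H(g')\|_F\le\sqrt N\|g'\|_2$. For odd $L$, also $|b|\le\|bJV\|_F\le q+\sqrt N\|g'\|_2$. In both cases,

$$\|G\|\le q+2\sqrt N\|g'\|_2.$$

Since $\varepsilon$ is a small multiple of $\delta$, the $g'$ term on the right of (14) can be absorbed on the left. Thus

$$\|g'\|_2=O(\sqrt L\,q/\delta),\qquad|b|=O(Lq/\delta).$$

Finally,

$$\|G\|_F\le\sqrt N(\|g'\|_2+|b|)=O(L^{\gamma/2}q/\delta).$$

As $q^2\le Q_D(G)$, part 1) follows after decreasing $c$.

### D. Proof of Part 2)

At the rank-$R$ matrix $S$, the derivative of the truncated SVD is the orthogonal projection onto the tangent space [17], namely

$$\mathcal P(G)=G-(I-UU^{\mathrm H})G(I-VV^{\mathrm H}).$$

The derivative of $T$ is therefore the positive semidefinite operator $\mathcal P_{\mathbb H}\mathcal P$ on $\mathbb H$. Its quadratic form is $\|\mathcal P(G)\|_F^2\le Q_S(G)$, so its least eigenvalue is at most $\mu(S)$. Taking a corresponding eigenvector, it remains to show that $\mu(S)=O(L^{-\gamma})$. Note that

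$$Q_S(G)=O(\|GK\|_F^2+\|K'^{\mathrm H}G\|_F^2).$$

For even $L$, take $g_\ell=\beta^\ell$, where $\beta$ is a fixed unimodular number different from every $\alpha_r$. Summing geometric series gives $Q_S(G)=O(1)$, while $\|G\|_F^2=MN$.

For odd $L$, we have $K'=\bar K$ and $JK=\bar K\Lambda^{N-1}$. Take the symmetric Hankel matrix $G=J-\bar K\Lambda^{N-1}K^{\mathrm H}$. Then

$$GK=\bar K\Lambda^{N-1}(I-K^{\mathrm H}K)=O(1/L),\qquad K'^{\mathrm H}G=(GK)^{\mathrm T}.$$

Thus $Q_S(G)=O(L^{-2})$, while $\|G\|_F\ge\sqrt N-O(1)$. This gives $\mu(S)=O(L^{-3})$. ∎
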